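# Universal fluid approximation for finite continuous-time Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A fluid approximation replaces a continuous-time Markov chain (CTMC) by an ordinary differential equation (ODE), once the states have been given coordinates. Without a population structure, these coordinates must be found from the generator. We ask whether one choice of coordinates can serve for every quantity that admits a fluid approximation.

We show that one can, at nearly logarithmic cost. Fix a time horizon, a Lipschitz bound $L$ and $\delta\in(0,1]$. For a chain with $n$ states, consider all embeddings of diameter at most one, into arbitrary Banach spaces, in which the chain stays within $\epsilon$ of an $L$-Lipschitz ODE with probability at least $1-\eta$. All of them are 1-Lipschitz functions of a single embedding in $\mathbb R^{O(\log n)}$. In that embedding the chain stays within $O(\epsilon\log^{1+\delta}(n/\epsilon))$ of an $O(L/\delta)$-Lipschitz ODE, with probability $1-O(n^2\eta)$. It can be computed from the generator in randomised polynomial time. A loss of order $\log n$ is unavoidable in general, and no embedding determined by the symmetrised generator has the same guarantee. The main tool is a version of Bourgain's embedding theorem for Lipschitz vector fields.

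## 1 Introduction

CTMCs are a standard description of random dynamics in chemistry, epidemiology and performance analysis. When a chain counts individuals of a few types, the vector of concentrations follows an ODE with high probability [2, 3]. This *fluid approximation* turns questions about a large random system into questions about one deterministic curve.

A general chain comes with no concentrations. Michaelides, Hillston and Sanguinetti [1] proposed to recover coordinates from the generator alone. Their *geometric fluid approximation* (GFA) embeds the states by diffusion maps [4], fits a drift by Gaussian process regression, and then uses this one embedding for all subsequent questions. They gave experiments and a consistency result for a related construction on grids. Their programme raises a basic question: does a chain have an all-purpose fluid embedding? Different observables may have approximations in unrelated coordinates, dimensions and norms, and stacking these approximations adds up their noise.

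In this paper we prove that every finite CTMC has such an embedding (Theorem 3.2). For a fixed horizon and Lipschitz bound, one system of $O(\log n)$ ODEs resolves everything that any normalised Lipschitz fluid model of a given accuracy resolves. The error grows by a nearly logarithmic factor and the failure probability by $O(n^2)$. The proof rests on a deterministic result (Theorem 3.1). Finitely many points of a Lipschitz flow in a Banach space can be given Euclidean coordinates in which the Lipschitz constant of the field grows only by a constant factor. The distortion is nearly logarithmic in the number of points and the range of scales.

## 2 Background theory and related work

We first define the class of approximations against which we compete, and then review the embedding results that bear on it. Throughout, $c$ and $C$ are positive absolute constants, and $C_\delta$ depends only on $\delta$.

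### 2.1 Continuous-time Markov chains and their fluid models

Let $X_t$ be a CTMC with generator $Q$ on a set $I$ of $n\ge2$ states. Fix a non-empty set $I_0\subseteq I$ of initial states, and scale time so that the horizon is $[0,1]$.

**Definition 2.1.** A *fluid model* $(x,b)$ consists of a map $x:I\to E$ into a real Banach space and a Lipschitz vector field $b:E\to E$, with flow $\Phi_t$. It has *accuracy* $(\epsilon,\eta)$ if
$$\mathbb P_i\Big(\sup_{0\le t\le1}\|x(X_t)-\Phi_tx(i)\|>\epsilon\Big)\le\eta\qquad\text{for all }i\in I_0 .$$
The class $\mathcal M(L,\epsilon,\eta)$ consists of all models of this accuracy with $\operatorname{Lip}b\le L$ and $\operatorname{diam}x(I)\le1$.

A constant map is perfectly accurate, so accuracy has to be weighed against what a model can distinguish. We say that $y$ *dominates* $x$ if
$$\|x(i)-x(j)\|\le\|y(i)-y(j)\|\qquad\text{for all }i,j\in I .$$
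Every 1-Lipschitz function of $x$ is then a 1-Lipschitz function of $y$.

**Known guarantees.** The theorems of Kurtz [2] and of Darling and Norris [3] bound the accuracy of a given model. Work on collective variables, such as the transition manifolds of Bittracher et al. [5], finds coordinates for reduced stochastic dynamics under structural assumptions. We know of no earlier result that compares one embedding with all fluid models of an arbitrary chain.

### 2.2 Embeddings of metrics and of flows

Bourgain [6] embedded every $n$-point metric in Euclidean space with distortion $O(\log n)$. Linial, London and Rabinovich [7] showed that this is sharp on expanders, and that optimal embeddings can be found by semidefinite programming. These embeddings give no control of velocities.

For flows, Pinto de Moura, Robinson and Sánchez-Gabites [8] reproduce Lipschitz dynamics on a Hilbert-space attractor by a log-Lipschitz ODE, assuming that its difference set has finite Assouad dimension. Gutman and Jin [9] embed certain flows topologically in spaces of band-limited functions. Neither result gives the quantitative bounds needed here.

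**Tools.** We use three classical facts. Cohen et al. [10] combine the last two in a similar way for static approximation.

- A Lipschitz map from a subset of a metric space to $\ell_\infty^k$ extends with the same constant (McShane [11]).
- The same holds for maps between Euclidean spaces (Kirszbraun [12]).
- For any $k\ge2$ Euclidean vectors there is a linear map $\Pi$ into dimension $C\log k$ with $\|u\|\le\|\Pi u\|\le\frac32\|u\|$ for each of them. A scaled random sign matrix works with probability at least $1/2$ [13, 14].

For a 1-Lipschitz field, Grönwall's inequality gives
$$\|\Phi_tz-\Phi_tz'\|\le e^{|t|}\|z-z'\|,\qquad \|b(\Phi_tz)\|\le e^{|t|}\|b(z)\|, \tag{1}$$
and reversing time gives lower bounds with $e^{-|t|}$. By integration,
$$\|\Phi_tz-z\|\le(e^{|t|}-1)\|b(z)\|,\qquad \|\Phi_tz-z-tb(z)\|\le\tfrac34t^2\|b(z)\|, \tag{2}$$
the second bound for $|t|\le1$. Other Lipschitz constants are handled by rescaling time.

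## 3 Methodology

The construction has two stages. We first merge all fluid models into one model in $\ell_\infty$, where the errors of different coordinates do not add. We then move that model to Euclidean space, where its dimension can be reduced. The second stage is the main difficulty, because the velocity in the new coordinates must still be a Lipschitz function of those coordinates.

### 3.1 The largest fluid geometry

Fix $L\ge1$, $\epsilon,\eta\in(0,1)$ and $\delta\in(0,1]$. With $C_0$ the constant of Theorem 3.1 below, put
$$L_1=(1+C_0/\delta)L,\qquad M=8L_1,\qquad m=\lceil22Ln\rceil,\qquad \tau=3^{-\lceil M\rceil-1}/m .$$

For $i\in I_0$ and $0\le l<m$, let $\pi(i,l,j)$ be the probability that the chain started at $i$ visits $j$ during the window $[l/m,(l+1)/m]$. Fix a set $\mathcal T$ of *likely triples* with
$$\{\pi>2\eta\}\subseteq\mathcal T\subseteq\{\pi>\eta\}.$$

Let $P$ consist of the states together with the pairs $(i,t)$, where $i\in I_0$ and $t\in\{0,\tau,\dots,1\}$. We identify $(i,0)$ with $i$. A *table* assigns to each $p\in P$ a position $x_p$ and a velocity $v_p$ in a normed space. It is *$(L',\epsilon')$-admissible* if, for all applicable indices,
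$$
\begin{aligned}
\text{(T1)}\quad&\|v_p-v_q\|\le L'\|x_p-x_q\|,\\
\text{(T2)}\quad&\|v_{i,t}\|\le m\epsilon',\\
\text{(T3)}\quad&\|x_{i,t+\tau}-x_{i,t}-\tau v_{i,t}\|\le\tau^2L'm\epsilon',\\
\text{(T4)}\quad&\|x_j-x_{i,l/m}\|\le2\epsilon'\qquad\text{for }(i,l,j)\in\mathcal T .
\end{aligned}
$$

Appendix B shows that accurate models give admissible tables, and that interpolating an admissible table gives an accurate model. It also shows that, among $(L,\epsilon)$-admissible tables whose states have diameter at most one, a single table in $\ell_\infty$ maximises all distances at once. Its distances $\rho_{pq}$ solve a linear programme. Defining a distance by a maximal family of test functions follows the pattern of behavioural metrics [15].

### 3.2 Euclidean coordinates for a Lipschitz flow

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Let $b$ be an $L$-Lipschitz vector field on a real Banach space $E$, with $L>0$. Let $Z\subset E$ be finite and non-empty, with $\operatorname{diam}Z\le R$ and $\|b\|\le LR$ on $Z$. Let $0<\sigma\le R$ and $0<\delta\le1$, and put $\Lambda=2+\log(|Z|R/\sigma)$. Then there are maps $F,W$ from $E$ to a finite-dimensional Euclidean space such that:*

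- *(a) $\frac{d}{dt}F(\Phi_tz)=W(\Phi_tz)$ for all $z\in E$ and $t\in\mathbb R$;*
- *(b) $\operatorname{Lip}F\le C_\delta\Lambda^{1+\delta}$;*
- *(c) $\|F(z)-F(z')\|\ge\|z-z'\|$ for $z,z'\in Z$ with $\|z-z'\|\ge\sigma$;*
- *(d) $\|W(z)-W(z')\|\le(C_0L/\delta)\|F(z)-F(z')\|+L\|z-z'\|$ for all $z,z'\in E$.*

Take $\sigma$ to be the least distance in $Z$. Then (c) and (d) say that the new velocity $W$ is an $O(L/\delta)$-Lipschitz function of the new position on $F(Z)$. This constant does not depend on the distortion, the number of points or the space $E$.

The proof is in Appendix A. Bump functions averaged along the flow separate points on different trajectories. Linear functionals, used as local clocks, separate nearby points on the same trajectory. A band-limiting filter then makes the first $k\approx\log\Lambda$ time derivatives of these features grow only geometrically. We adjoin the derivatives as coordinates with geometrically decreasing weights. Each one drives the previous one linearly, and the last is too small to affect the Lipschitz constant.

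The bound on the bump functions uses the telescoping of local growth rates from [16, 17]. Band-limited representations of flows appear in [9], and derivative coordinates in [18].

### 3.3 The universal fluid approximation algorithm

Put $D=C_\delta(L+\log(n/\epsilon))^{1+\delta}$, with $C_\delta$ sufficiently large.

**Algorithm 1.** Input: $Q,I_0,L,\epsilon,\eta,\delta$.

1. Compute a set $\mathcal T$ of likely triples.
2. Solve the linear programme of Lemma B.2 for $\rho$.
3. By semidefinite programming, find a Euclidean $(4L_1,6D\epsilon)$-admissible table $(y_p,\tilde v_p)$ with $\|y_i-y_j\|\ge\rho_{ij}$ for all $i,j\in I$.
4. Project the table randomly to dimension $K=O(\log|P|)$. Repeat until the projected table is $(M,12D\epsilon)$-admissible and still satisfies these lower bounds.
5. Return the projected table. The embedding is $y(i)=y_i$, and the field $\tilde b$ is any $M$-Lipschitz map with $\tilde b(y_p)=\tilde v_p$.

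Step 3 is convex because squared norms are linear in the Gram matrix, as in [7] and in the interpolation method of [19]. Theorem 3.1 is what guarantees that it has a solution.

### 3.4 Universality result

**Theorem 3.2.** *Let $Q$ generate a CTMC with $n\ge2$ states, and let $L\ge1$, $\epsilon,\eta\in(0,1)$ and $\delta\in(0,1]$. There is a fluid model $(y,\tilde b)$ in Euclidean $\mathbb R^K$ such that:*

1. *$y$ dominates every model in $\mathcal M(L,\epsilon,\eta)$;*
2. *$K\le C(\log n+L/\delta)$ and $\operatorname{Lip}\tilde b\le M\le CL/\delta$;*
3. *the model has accuracy $(\epsilon^*,\eta^*)$, where*
$$\epsilon^*=C_\delta\big(L+\log(n/\epsilon)\big)^{1+\delta}\epsilon,\qquad \eta^*=46Ln^2\eta .$$

*For fixed $\delta$ and rational input, Algorithm 1 finds $y$ and a table for $\tilde b$ in expected time polynomial in the input length and $e^L$. Every $M$-Lipschitz interpolant of the table has this accuracy.*

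The proof is in Appendix B. No reversibility, irreducibility or bound on the rates is assumed. The statement is informative when $\epsilon^*$ and $\eta^*$ are small, as they are for population chains with polynomially many states.

## 4 Observations on particular models

We now draw two consequences of Theorem 3.2. We then give two examples, which show what can be expected of any universal construction.

### 4.1 Observables and first passage times

Suppose an observable $f:I\to\mathbb R$ is a 1-Lipschitz function of some model in $\mathcal M(L,\epsilon,\eta)$, which need not be known. Define
$$g(u)=\min_{j\in I}\big(f(j)+\|u-y(j)\|\big).$$
This function is 1-Lipschitz, and domination gives $g\circ y=f$. Let $\tilde\Phi$ be the flow of $\tilde b$. From any $i\in I_0$, with probability at least $1-\eta^*$,
$$\sup_{t\le1}\big|f(X_t)-g(\tilde\Phi_ty(i))\big|\le\epsilon^* .$$
The same event serves for all such $f$. On it, the first time that $f(X_t)\ge\zeta$ lies between the first times that $g(\tilde\Phi_ty(i))\ge\zeta-\epsilon^*$ and $g(\tilde\Phi_ty(i))\ge\zeta+\epsilon^*$, with all times capped at 1.

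### 4.2 Population models with hidden coordinates

**Corollary 4.1.** *Fix $A,B>0$, $d$, $L\ge1$ and $\delta\in(0,1]$. Suppose a chain has at most $N^A$ states and exit rates at most $AN$. Suppose some $x:I\to\mathbb R^d$ of diameter at most one has jumps of length at most $A/N$, and satisfies $\|(Qx)(i)-b(x(i))\|\le A/\sqrt N$ for all $i$ and some $L$-Lipschitz $b$. Then, for large $N$ and suitable $\epsilon,\eta$, Algorithm 1 returns a model that dominates $x$, has dimension $O(\log N)$ and Lipschitz constant $O(1)$, and has accuracy*
$$\big(O(N^{-1/2}\log^{3/2+\delta}N),\ N^{-B}\big).$$
*The choice of $\epsilon,\eta$ depends only on $N$ and the fixed constants.*

*Proof.* Each coordinate of the martingale $x(X_t)-x(X_0)-\int_0^t(Qx)(X_s)\,ds$ has jumps at most $A/N$ and predictable quadratic variation at most $A^3/N$. The exponential martingale inequality and Grönwall's inequality, as in [3], place $(x,b)$ in $\mathcal M(L,\epsilon,\eta)$ with $\epsilon=O(\sqrt{\log N/N})$ and $\eta=N^{-B-2A}/(46L)$. Apply Theorem 3.2. ∎

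The classical rate is thus recovered, up to logarithms, from an unlabelled generator. The transition graph need not be a grid.

### 4.3 A random walk on an expander

**Proposition 4.2.** *There are chains with arbitrarily large $n$, and $I_0=I$, with the following property. If a model in Euclidean $\mathbb R^K$ dominates $\mathcal M(1,n^{-1},n^{-10})$ and has accuracy $(\gamma/n,n^{-6})$, then*
$$\gamma\ge c\log n\qquad\text{and}\qquad K\ge c\log n/\log\gamma .$$

*Proof.* Take 3-regular graphs with a uniform spectral gap and graph distance $d_G$. Give every transition along an edge the rate $n^{-5}/3$. The probability of two or more jumps by time 1 is at most $n^{-10}$. Hence, for each vertex $o$, the model $x(i)=d_G(o,i)/n$ with $b=0$ belongs to the class. A dominating $y$ therefore satisfies $\|y(i)-y(j)\|\ge d_G(i,j)/n$.

If $j$ neighbours $i$, then both $\mathbb P_i(X_1=i)$ and $\mathbb P_i(X_1=j)$ exceed $n^{-6}$. So $y(i)$ and $y(j)$ lie within $\gamma/n$ of the same point, and $\|y(i)-y(j)\|\le2\gamma/n$.

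As in [7], the spectral gap bounds the mean squared distance over all pairs by $C\gamma^2/n^2$. Most pairs have $d_G\ge c\log n$, so $\gamma\ge c\log n$. Finally, the $n$ points are $1/n$-separated and lie in a ball of radius $C\gamma\log n/n$. Comparing volumes gives $n\le(1+C\gamma\log n)^K$. ∎

So the exponent $1+\delta$ in Theorem 3.2 cannot be lowered below 1. At polylogarithmic loss, the dimension is optimal in the worst case up to a factor $\log\log n$.

### 4.4 Two chains with the same diffusion map

Let $N=\ell^2$ with $\ell$ even, and let $I=I_0=(\mathbb Z/N)^2$. Given $s:\mathbb Z/N\to\{\pm1\}$, the chain $Q_s$ moves from $(u,v)$ to $(u+s(v),v)$ at rate $N$, and to each of $(u,v\pm1)$ at rate $N/2$.

The matrix $Q_s+Q_s^\top$ does not depend on $s$, and the exit rate is constant. The GFA therefore gives all these chains the same embedding. Up to scale and rotation, its four slowest non-constant modes are
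$$x(u,v)=\tfrac14\big(e^{2\pi\mathrm iu/N},e^{2\pi\mathrm iv/N}\big).$$

**Proposition 4.3.** *For $s\equiv1$ and any fixed $B$, the map $x$ has a $2\pi$-Lipschitz model of accuracy $(O(\sqrt{\log N/N}),N^{-B})$. For $s(v)=(-1)^{\lfloor v/\ell\rfloor}$ and large $N$, every model that dominates $x$ and has accuracy $(\epsilon',c)$ has $\epsilon'\ge1/6$.*

*Proof.* For the first claim, use $b(z_1,z_2)=(2\pi\mathrm iz_1,0)$ in the proof of Corollary 4.1.

For the second, start at the origin and lift the chain to $(U_t,V_t)\in\mathbb Z^2$. The difference $U_1/N-\int_0^1s(V_t)\,dt$ has mean zero and variance $1/N$. The process $V_t/\ell$ converges to a Brownian motion $\beta_t$. The functional $\int_0^1(-1)^{\lfloor\beta_t\rfloor}dt$ is continuous at paths that spend zero time in $\mathbb Z$, so $U_1/N$ converges to it in law.

There are piecewise linear such paths on which the functional equals $0$ and $1/2$, and Wiener measure has full support. Hence each of the events $|U_1/N|<1/8$ and $|U_1/N-1/2|<1/8$ has probability greater than some $c>0$. Each event then contains a final state within $\epsilon'$ of the ODE solution. These two states are at $x$-distance at least $\sqrt2/4>1/3$, so $2\epsilon'\ge1/3$. ∎

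An embedding determined by $Q+Q^\top$ therefore either fails to dominate $x$ for the first chain, or has constant error for the second. In particular, the diffusion distance of the symmetrised chain does not by itself determine the quality of a fluid approximation.

## 5 Conclusions

The programme of [1] seeks one continuous state space and one ODE for a general CTMC, built from its generator. We have shown that, for finite chains on a fixed horizon, such a model exists and competes with all normalised Lipschitz fluid models at once. Its loss in error is nearly the least possible. Finding it requires more of the generator than its symmetric part.

The result is theoretical. The constants are large, and the algorithm reads the whole generator, so it does not make very large chains cheaper to analyse. Reflected and discontinuous fluid limits lie outside the Lipschitz class. We have also not addressed the conjecture in [1] that the GFA itself is consistent on grid population chains.

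Two questions remain open. One is whether $\delta$ can be set to zero while the Lipschitz constant stays $O(L)$. The other is whether far fewer equations suffice when $\rho$ has bounded doubling dimension.

## A Embedding a Lipschitz flow

This appendix proves Theorem 3.1.

**Conventions.** Rescale time so that $L=1$. We use only the inequality $\log(|Z|R/\sigma)\le\Lambda$, so we may enlarge $\Lambda$ above any threshold depending on $\delta$. Let $\theta\in(0,\frac12]$ be a small multiple of $\delta$, fixed in Step 6, and put
$$k=\lceil\log\Lambda\rceil,\qquad T=\theta k\ge5,\qquad a=\tfrac1{20}.$$

We write $\xi\lesssim\xi'$ for $\xi\le C_\theta e^{CT}\xi'$, with $C$ absolute. Since $e^T\le(e\Lambda)^\theta$, a bounded number of such steps costs a factor $C_\theta\Lambda^{C\theta}$. For a pair $z,z'$ and a map $f$, write
$$d=\|z-z'\|,\qquad\Delta f=f(z)-f(z'),\qquad\partial f(z)=\tfrac{d}{dt}\big|_{t=0}f(\Phi_tz).$$
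Families of features carry the Euclidean sum norm, and complex spaces are regarded as real.

The *scales* $r$ are the powers of two in $[\frac12\sigma e^{-5T},R]$. There are at most $C\Lambda$ of them. Choose a finite set $\mathcal C$ of *centres* that comes within $\frac14\sigma e^{-5T}$ of every point $\Phi_tz$ with $z\in Z$ and $|t|\le T+1$. These arcs have length at most $2e^{T+1}R$, so we may take $\log(1+|\mathcal C|)\le C\Lambda$. In this appendix, $c$ denotes a centre.

### Step 1: bump functions

Let $\varphi=1$ on $[0,\frac12]$, $\varphi=0$ on $[1,\infty)$, and $\varphi(s)=\exp(1-(2-2s)^{-1/\theta})$ in between. Then
$$|\varphi'|\le\tfrac2\theta\,\varphi\log^{1+\theta}(e/\varphi).$$
Define
$$u_{r,c}(z)=\varphi(\|z-c\|/r),\qquad u_r=(u_{r,c})_c,\qquad g_r=\frac{r\,u_r}{(1+\|u_r\|^2)^{1/2}},\qquad g=(g_r)_r .$$
We claim that $\operatorname{Lip}g\le C_\theta\Lambda^{1+\theta}$.

At a point $z$, put $\nu_r=1+\#\{c:\|z-c\|<r\}$ and $q_r=\nu_r/\nu_{r/2}$. Along any unit-speed segment, almost everywhere,
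$$\|\dot g_r\|^2\le\frac{r^2\|\dot u_r\|^2}{1+\|u_r\|^2}\le\frac4{\theta^2}\cdot\frac{\sum_cu_{r,c}^2\log^{2+2\theta}(e/u_{r,c})}{1+\|u_r\|^2}.$$
Terms with $u_{r,c}\ge1/q_r$ contribute at most $\log^{2+2\theta}(eq_r)$ to the last fraction. Each other term of the numerator is at most $C/q_r$, because $u^2\log^3(e/u)\le Cu$. At most $\nu_r$ of these are non-zero, and the denominator is at least $\nu_{r/2}$, so together they contribute at most $C$.

Thus $\|\dot g_r\|\le C_\theta\log^{1+\theta}(eq_r)$. The sum of $\log q_r$ telescopes, so $\sum_r\log(eq_r)\le C\Lambda$. Hence $\|\dot g\|\le\sum_r\|\dot g_r\|\le C_\theta\Lambda^{1+\theta}$, which proves the claim.

### Step 2: averaging along the flow

Fix a $C^1$ function $\chi$ supported in $[-a,a]$ with $\|\chi\|_2=1$, and set
$$h_{r,c}(z)=\Big(\int\chi(t)^2g_{r,c}(\Phi_tz)^2\,dt\Big)^{1/2}.$$
These features have four properties.

- **(H1)** $\operatorname{Lip}h\le C_\theta\Lambda^{1+\theta}$.
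- **(H2)** $\|h_r\|\le r$ everywhere, and $\|h_r(\Phi_tz)\|\ge r/\sqrt2$ for $z\in Z$ and $|t|\le T$.
- **(H3)** $\|h_r(\Phi_sz)-h_r(z)\|\le\|\dot\chi\|_2\,r|s|$.
- **(H4)** If $h_{r,c}(z)\ne0$, then $\|\Phi_sz-c\|<r$ for some $|s|\le a$.

Property (H1) follows from the triangle inequality in $L^2$, Step 1 and (1). For (H2), some $u_{r,c}$ equals 1 at each point of the arcs, so $\|g_r\|^2\ge r^2/2$ there. For (H3), replacing $z$ by $\Phi_sz$ shifts $\chi$, so the difference is at most $r\|\chi(\cdot-s)-\chi\|_2$. Property (H4) is immediate.

### Step 3: a band-limiting filter

Let $w(t)=\cos^k(\pi t/2T)$ on $[-T,T]$, and $w=0$ elsewhere. Put $\Omega=C_1/\theta$, where the absolute constant $C_1\ge2$ is fixed in Lemma A.1. For frequencies $\omega\in(\pi/T)\mathbb Z$ with $|\omega|\le\Omega$, let $w_\omega(t)=w(t)e^{-\mathrm i\omega t}$. For a continuous Euclidean-valued $f$, define
$$\mathcal Sf(z)=\Big(\int w_\omega(t)f(\Phi_tz)\,dt\Big)_\omega .$$

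On $[-T,T]$, the window $w$ is a convex combination of exponentials with frequencies at most $\pi/(2\theta)\le\Omega$ in modulus. It vanishes to order $k$ at $\pm T$. Hence $w_\omega^{(k-1)}$ is Lipschitz on $\mathbb R$, and $|w_\omega^{(j)}|\le(2\Omega)^j$ for $j\le k$.

Applying $\partial^j$ to $\mathcal Sf$ replaces $w_\omega$ by $(-1)^jw_\omega^{(j)}$. The number of frequencies is $\lesssim1$. So, uniformly in $0\le j\le k$,
$$
\begin{aligned}
\|\partial^j\mathcal Sf(z)\|&\lesssim(2\Omega)^j\sup_{|t|\le T}\|f(\Phi_tz)\|,\\
\operatorname{Lip}(\partial^j\mathcal Sf)&\lesssim(2\Omega)^j\operatorname{Lip}f .
\end{aligned}\tag{3}
$$

The next lemma shows that the filter does not erase slowly varying signals. Put $\kappa=2+2\|\dot\chi\|_2$.

**Lemma A.1.** *Let $\psi>0$ on $[-T,T]$ with $\log\psi$ 1-Lipschitz, and let $t_*$ maximise $w\psi$. Let $u$ be a Lipschitz Euclidean-valued function with $\|u\|,\|\dot u\|\le\kappa\psi$ almost everywhere and $\|u(t_*)\|\ge\frac12\psi(t_*)$. If $C_1$ is a large enough absolute constant, then*
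$$\Big\|\Big(\int w_\omega u\Big)_\omega\Big\|\gtrsim\psi(0).$$

*Proof.* Put $\mu=w(t_*)\psi(t_*)\ge\psi(0)$. We have $\cos^{k-1}(\pi t/2T)\,\psi(t)\le2\mu$. This is clear where the cosine is at least $\frac12$. Elsewhere the left side is at most $2^{1-k}e^T\psi(0)\le2\mu$.

It follows that $U=wu$ is a $2T$-periodic function with Lipschitz constant at most $4\kappa\mu/\theta$. The Jackson kernel [20, Ch. 7] is a probability density $J$ on $[-T,T]$ that is a trigonometric polynomial with frequencies among our $\omega$ and satisfies $\int|t|J\le C/\Omega$. Therefore, for large $C_1$,
$$\|(J*U)(t_*)\|\ge\mu/2-4C\kappa\mu/C_1\ge\mu/4 .$$
By Fourier expansion, the left side is at most $(2T)^{-1}\sum_\omega\|\int w_\omega u\|$. Cauchy–Schwarz completes the proof. ∎

Set $B_{r,c}=\mathcal Sh_{r,c}$ and $B_r=(B_{r,c})_c$. By (H2), (H3) and Lemma A.1 with $\psi\equiv r$,
$$\|B_r(z)\|\gtrsim r\qquad\text{for }z\in Z. \tag{4}$$
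By (H4), every $\partial^jB_{r,c}$ with $j\le k$ vanishes outside the tube
$$O_{r,c}=\{z:\|\Phi_tz-c\|<r\text{ for some }|t|\le T+a\}.$$

### Step 4: local clocks and the upper bound

For each centre $c$ and each $\lambda\in a\mathbb Z$ with $|\lambda|\le2T+1$, choose a linear functional $\ell_{c,\lambda}$ of norm at most one with
$$\ell_{c,\lambda}(b(\Phi_\lambda c))=\|b(\Phi_\lambda c)\|.$$
Put $f_c(z)=(\ell_{c,\lambda}(z-c))_\lambda$, and define
$$A_{r,c}=\frac{\mathcal Sf_c}{r+\|b(c)\|},\qquad G=\big(B_{r,c},\ B_{r,c}\otimes A_{r,c}\big)_{r,c}.$$

If $z\in O_{r,c}$ and $|t|\le T$, then (1) and (2) give $\|\Phi_tz-c\|\le e^{2T+a}(r+\|b(c)\|)$. So (3) yields, for $j\le k$,
$$\|\partial^jA_{r,c}\|\lesssim(2\Omega)^j\ \text{ on }O_{r,c},\qquad\operatorname{Lip}(\partial^jA_{r,c})\lesssim(2\Omega)^j/r. \tag{5}$$

Expand $\partial^j(B_{r,c}\otimes A_{r,c})$ by the Leibniz rule. For a term with $\beta=\partial^lB_{r,c}$ and $\alpha=\partial^{j-l}A_{r,c}$,
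$$\Delta(\beta\otimes\alpha)=\beta(z)\otimes\Delta\alpha+\Delta\beta\otimes\alpha(z'). \tag{6}$$
Use (6) if $z'\in O_{r,c}$, and its mirror image if $z\in O_{r,c}$. If neither holds, the term vanishes. In every case
$$\|\Delta(\beta\otimes\alpha)\|\lesssim(2\Omega)^{j-l}\Big(\|\Delta\beta\|+\frac dr\big(\|\beta(z)\|+\|\beta(z')\|\big)\Big).$$

Take the Euclidean sum over $r$ and $c$. By (3) and (H1), the first part contributes $\lesssim(2\Omega)^j\Lambda^{1+\theta}d$. By (3), (H2) and the number of scales, the second contributes $\lesssim(2\Omega)^j\Lambda^{1/2}d$. The binomial coefficients sum to $2^j$, so
$$\operatorname{Lip}(\partial^jG)\lesssim(4\Omega)^j\Lambda^{1+\theta}\qquad(0\le j\le k). \tag{7}$$

### Step 5: the lower bound

Let $z,z'\in Z$ with $d\ge\sigma$. We show that
$$\|\Delta G\|\gtrsim d. \tag{8}$$

**Case 1: $\|z'-\Phi_sz\|\ge de^{-3T}$ for all $|s|\le2a$.** Choose the scale with $r\le de^{-5T}<2r$.

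Suppose that $h_{r,c}(\Phi_tz)$ and $h_{r,c}(\Phi_tz')$ are both non-zero for some $c$ and $|t|\le T$. By (H4), $\|\Phi_{t+s}z-\Phi_{t+s'}z'\|<2r$ for some $|s|,|s'|\le a$. Then
$$\|\Phi_{s-s'}z-z'\|<2re^{T+a}<de^{-3T},$$
a contradiction.

So $h_r(\Phi_tz)$ and $h_r(\Phi_tz')$ have disjoint supports for $|t|\le T$. By (H2) and (H3), their difference satisfies the hypotheses of Lemma A.1 with $\psi\equiv r$. Hence $\|\Delta B_r\|\gtrsim r\gtrsim d$.

**Case 2: $\|z'-\Phi_sz\|<de^{-3T}$ for some $|s|\le2a$.** Put $Y(t)=\Phi_tz'-\Phi_tz$ and $v(t)=b(\Phi_tz)$. For $|t|\le T$, (1) and (2) give
$$\|\Phi_tz'-\Phi_{t+s}z\|\le de^{-2T}\le0.01\|Y(t)\|,\qquad\|\Phi_{t+s}z-\Phi_tz-sv(t)\|\le0.075\|sv(t)\|.$$
Therefore
$$\|Y(t)-sv(t)\|\le\tfrac18\|sv(t)\|. \tag{9}$$
In particular, $V=\|b(z)\|$ satisfies $\sigma\le d\le V\le R$. Choose the scale with $r\le Ve^{-5T}<2r$.

Fix a centre $c$ with $z\in O_{r,c}$, say $\|\Phi_{t_0}z-c\|<r$ with $|t_0|\le T+a$. Let $\psi=\|Y\|$, whose logarithm is 1-Lipschitz by (1), and let $t_*$ maximise $w\psi$. Then
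$$\|v(t_*)-b(\Phi_{t_*-t_0}c)\|\le e^{2T+a}r\le0.01\|v(t_*)\|.$$
Choose $\lambda\in a\mathbb Z$ within $a$ of $t_*-t_0$. By (2), $\|b(\Phi_\lambda c)-v(t_*)\|\le\frac18\|v(t_*)\|$. So $\ell_{c,\lambda}(v(t_*))\ge\frac34\|v(t_*)\|$, and (9) gives
$$|\ell_{c,\lambda}(Y(t_*))|\ge\tfrac58\|sv(t_*)\|\ge\tfrac12\psi(t_*).$$

Since $\|\dot Y\|\le\|Y\|$, Lemma A.1 applies to $u=\ell_{c,\lambda}\circ Y$ and gives $\|\Delta\mathcal Sf_c\|\gtrsim d$. Also $\|b(c)\|\le r+e^{T+a}V\lesssim r$. Hence
$$\|\Delta A_{r,c}\|\gtrsim d/r .$$
Because $d\le V\lesssim r$, (5) gives $\|A_{r,c}(z')\|\lesssim1$. Identity (6) now yields
$$\frac dr\|B_{r,c}(z)\|\lesssim\|\Delta(B_{r,c}\otimes A_{r,c})\|+\|\Delta B_{r,c}\|.$$
For all other centres the left side is zero. Taking the Euclidean sum over $c$ and using (4) proves (8).

### Step 6: closing the equations

By (7) and (8), we can rescale $G$ so that it satisfies (c) and
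$$\operatorname{Lip}(\partial^jG)\le D_0(4\Omega)^j\quad(0\le j\le k),\qquad D_0=C_\theta\Lambda^{1+C\theta}.$$
Fix $\theta=\delta/(C+2)$, so that $D_0\le C_\delta\Lambda^{1+\delta}$. Put $M_0=4e^3\Omega$, which has the form $C_0/\delta$, and define
$$F=(M_0^{-j}\partial^jG)_{0\le j<k},\qquad W=\partial F=M_0\,(M_0^{-j}\partial^jG)_{1\le j\le k}.$$

Property (a) holds by definition, and (c) comes from the block $j=0$. Block $j$ has Lipschitz constant at most $D_0e^{-3j}$, which gives (b). Every block of $W/M_0$ except the last is a block of $F$, so
$$\|\Delta W\|\le M_0\|\Delta F\|+M_0D_0e^{-3k}d .$$
Finally, $M_0D_0e^{-3k}\le C_\delta\Lambda^{-1}\le1$ once $\Lambda$ is large. This is (d), and Theorem 3.1 is proved. ∎

## B From the generator to the universal model

This appendix proves Theorem 3.2, in the notation of Section 3.1.

**Lemma B.1.**

- *(i) Every $(x,b)\in\mathcal M(L,\epsilon,\eta)$ gives an $(L,\epsilon)$-admissible table with $x_i=x(i)$.*
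- *(ii) Suppose a table in a Banach space is $(M,\epsilon')$-admissible, and $b$ is $M$-Lipschitz with $b(x_p)=v_p$. Then the model $(i\mapsto x_i,\ b)$ has accuracy $(5\epsilon',46Ln^2\eta)$.*

*Proof.* (i) Put $x_{i,t}=\Phi_tx(i)$ and $v_p=b(x_p)$. Then (T1) holds.

Since $\eta<1$, some sample path from $i\in I_0$ stays within $\epsilon$ of the trajectory. Take $n+1$ equally spaced times spanning any subinterval of $[0,1]$ of length $1/L$. The path is in the same state at two of them, $t_1<t_2$. By (2),
$$\frac{\|b(x_{i,t_1})\|}{4Ln}\le\|x_{i,t_2}-x_{i,t_1}\|\le2\epsilon .$$
By (1), the speed on the whole subinterval is at most $8eLn\epsilon\le m\epsilon$. This gives (T2), and (T3) follows from (2).

If $(i,l,j)\in\mathcal T$, then $\pi(i,l,j)>\eta$. So some path visits $j$ in window $l$ while staying within $\epsilon$ of the trajectory. The trajectory moves at most $\epsilon$ in a window, which gives (T4).

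(ii) Let $\xi$ be the polygon through the points $x_{i,t}$. On the step starting at $t$, (T3) gives $\|\dot\xi-v_{i,t}\|\le\tau Mm\epsilon'$. Since $\tau M\le1$, the polygon has speed at most $2m\epsilon'$. Hence $\|\dot\xi-b(\xi)\|\le3\tau Mm\epsilon'$. By Grönwall's inequality,
$$\sup_{t\le1}\|\xi(t)-\Phi_tx_i\|\le3e^M\tau m\epsilon'\le\epsilon' .$$

Outside an event of probability at most $2\eta nm\le46Ln^2\eta$, every visit of the chain corresponds to a triple in $\mathcal T$. At time $t$ in window $l$, the chain is then within $2\epsilon'$ of $\xi(l/m)$. That point is within $2\epsilon'$ of $\xi(t)$, so the total error is at most $5\epsilon'$. ∎

**Lemma B.2.** *Among all $(L,\epsilon)$-admissible tables in normed spaces with $\operatorname{diam}\{x_i:i\in I\}\le1$, there is one in $\ell_\infty^{P\times P}$ that maximises every distance $\|x_p-x_q\|$. Its distances $\rho_{pq}$ solve a linear programme of size polynomial in $|P|$.*

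*Proof.* The unknowns are the numbers $\rho_{pq}$ and one real-valued table $(x^\alpha_p,v^\alpha_p)$ for each $\alpha\in P\times P$. Impose (T2)–(T4) on each table, together with
$$|x_p^\alpha-x_q^\alpha|\le\rho_{pq},\qquad|v_p^\alpha-v_q^\alpha|\le L\rho_{pq},\qquad\rho_{pq}=x_p^{(p,q)}-x_q^{(p,q)},$$
and $\rho_{ij}\le1$ for $i,j\in I$. Maximise $\sum\rho_{pq}$. Zero is feasible, and (T2) and (T3) give $\rho_{pq}\le1+4m\epsilon$. So an optimum exists.

A feasible point is an admissible table in $\ell_\infty^{P\times P}$ with distances $\rho$. Conversely, any table as in the statement gives a feasible point with the same distances: for $\alpha=(p,q)$, apply a norming functional of $x_p-x_q$.

Given two feasible points, take for each $\alpha$ the real table from the one with the larger $\rho_\alpha$. The result is feasible, and its distances are the pointwise maximum of the two. Hence an optimum maximises every distance. ∎

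### Proof of Theorem 3.2

**A Euclidean table.** Take the table $(x_p,v_p)$ of Lemma B.2. By Lemma B.1(i), every model $(x',b')\in\mathcal M(L,\epsilon,\eta)$ satisfies $\|x'(i)-x'(j)\|\le\rho_{ij}$.

By (T1) and McShane's theorem, $x_p\mapsto v_p$ extends to an $L$-Lipschitz field $b$. Apply Theorem 3.1 with
$$Z=\{x_p:p\in P\},\qquad R=5m,\qquad\sigma=\tau^2\epsilon .$$
Its hypotheses hold because $\operatorname{diam}Z\le1+4m\epsilon$ and $\|v_p\|\le m\epsilon+L$. Here $\Lambda\le C_\delta(L+\log(n/\epsilon))$. So $\operatorname{Lip}F\le D$ for the number $D\ge1$ of Section 3.3, and (d) gives $\operatorname{Lip}W\le L_1D$.

With $e_p$ the standard basis of $\mathbb R^P$, define
$$y_p=(F(x_p),\sigma e_p,0),\qquad\tilde v_p=(W(x_p),0,\sigma e_p).$$
For $p\ne q$, either $\rho_{pq}<\sigma$ or (c) applies. In both cases
$$\|y_p-y_q\|^2\ge\rho_{pq}^2+\sigma^2. \tag{10}$$

We check that this table is $(2L_1,3D\epsilon)$-admissible.

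- *(T1).* By (d) and (10), $\|\tilde v_p-\tilde v_q\|\le L_1\|y_p-y_q\|+\sqrt2\sigma\le2L_1\|y_p-y_q\|$ for $p\ne q$.
- *(T2).* By (a), $\|W(z)\|\le D\|b(z)\|$. So $\|\tilde v_{i,t}\|\le Dm\epsilon+\sigma$.
- *(T3).* Let $z=x_{i,t}$. By (T3) for the original table and (2), $\|x_{i,t+\tau}-\Phi_\tau z\|\le2\tau^2Lm\epsilon$. By (a) and (2), $\|F(\Phi_\tau z)-F(z)-\tau W(z)\|\le\tau^2L_1Dm\epsilon$. The added coordinates contribute at most $2\sigma$. The total is at most $5\tau^2L_1Dm\epsilon$.
- *(T4).* The distance is at most $2D\epsilon+\sqrt2\sigma$.

In particular, step 3 of Algorithm 1 is feasible.

**Reducing the dimension.** Take any solution of step 3. The conditions (T1)–(T4) and the lower bounds $\|y_i-y_j\|\ge\rho_{ij}$ involve the norms of $O(|P|^2)$ vectors. Each is a linear combination of entries of the table. A linear map that multiplies each of these norms by a factor in $[1,2]$ preserves the lower bounds and gives an $(M,12D\epsilon)$-admissible table. By the Johnson–Lindenstrauss lemma, such a map exists into dimension
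$$K\le C\log|P|\le C(\log n+L/\delta).$$

Kirszbraun's theorem supplies an $M$-Lipschitz interpolant $\tilde b$. By Lemma B.1(ii), every such interpolant has accuracy $(60D\epsilon,46Ln^2\eta)$. This proves statements 1–3.

**Running time.** Round the constants up to rational numbers. For fixed $\delta$, the size $|P|$ is polynomial in $n$ and $e^L$.

Let $Q^{(j)}$ be the generator with $j$ made absorbing. Then $\pi(i,l,j)=(e^{lQ/m}e^{Q^{(j)}/m})_{ij}$. Scaling and squaring computes this to within $\eta/4$ in polynomial time, and thresholding at $3\eta/2$ gives $\mathcal T$. Step 2 is a linear programme.

In step 3, the squared constraints are linear in the Gram matrix of the $2|P|$ vectors. Translate $F$ so that it vanishes at one state. The vectors constructed above then have norm at most $CDLm$, so we may also require all norms to be at most twice this bound.

Their Gram matrix is at least $\sigma^2$ times the identity. By (10) and the doubled parameters in step 3, it satisfies every non-trivial constraint with slack at least $\sigma^2$. The feasible set is therefore bounded and contains a ball of radius $\sigma^2/(CM^2)$. The ellipsoid method finds a rational feasible matrix in polynomial time [21].

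Factor this matrix by exact symmetric elimination, and round the square roots of the pivots up by a factor at most $4/3$. This multiplies every norm by a factor in $[1,4/3]$. A scaled random sign matrix contributes a further factor in $[1,3/2]$ with probability at least $1/2$. The outcome can be checked exactly, so step 4 needs at most two attempts on average. ∎
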